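# The MMD Landscape of One-Layer Neural Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural generators are often trained by local search on the Maximum Mean Discrepancy (MMD), whereas the statistical guarantees for MMD concern its global minimizer. We close this gap for one-layer generators with a low-dimensional latent vector and a ReLU, leaky ReLU, sigmoid or tanh activation. Suppose that the bandwidth of the Gaussian kernel is at least a constant times the Frobenius norm of the weights. Then, for every data distribution, every second-order stationary point is within a constant factor of the best generator whose latent dimension is a constant factor smaller. For ReLU, the competing generator must satisfy a spread condition that holds for random weights. No constant depends on the dimensions. In particular, well-specified problems have no bad local minima, and every local minimum of the empirical loss is a robust estimator with a dimension-free rate. For bias-free ReLU generators, local search finds such a point in polynomially many steps. We also show that bad local minima can appear if the extra latent dimensions are removed or the bandwidth is narrow.

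## 1 Introduction

An implicit generative model passes a Gaussian latent vector through a neural network. When the latent dimension is smaller than the data dimension, the output has no density and maximum likelihood is unavailable. A standard alternative is to minimize the MMD (Gretton et al., 2012) between generated and observed data (Li et al., 2015; Dziugaite et al., 2015). The global minimizer of this loss is accurate and robust, even when the model is wrong (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022). However, the loss is non-convex, and training can only be expected to find a local minimizer.

Alon, Globerson and Wiesel (2021) asked when this distinction is harmless. They proved that the MMD landscape is benign for a Gaussian with unknown mean, a Gaussian with a rank-one covariance, and a symmetric mixture of two Gaussians. In all three cases the data follow the model exactly and the sample is infinite.

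The first nonlinear neural case is the one-layer generator $x=\phi(Wz+b)$. Lei et al. (2020) analyzed its bias-free version using linear and quadratic discriminators, but their landscape theorem needs as many latent coordinates as data coordinates. As Alon et al. point out, this leaves out the low-rank regime, which is a main reason for using implicit models.

**Contribution:** We prove that the Gaussian-kernel MMD landscape of one-layer generators is benign in the low-rank regime, with no assumption on the data distribution $Q$. At a sufficiently wide bandwidth, every second-order stationary point $\theta$ with latent dimension $r$ satisfies
$$\mathrm{MMD}(P_\theta,Q)\le C\,\mathrm{MMD}(P_{\theta^*},Q)$$
for every reference generator $\theta^*$ with latent dimension at most $r/C$ (Theorem 1). Taking $Q$ to be an empirical distribution gives a finite-sample guarantee for all local minima (Corollary 2). For bias-free ReLU and leaky ReLU generators we bound the number of descent steps (Theorem 3). Neither the condition on $r$ nor the condition on the bandwidth can be dropped (Theorem 4).

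### 1.1 Related Work

The closest works are Alon et al. (2021) and Lei et al. (2020). We take two observations from the latter: output means determine the norms of the weights, and each output covariance is monotone in one correlation. Lei et al. use these in two separate stages, for well-specified data and full latent dimension. Here a single characteristic kernel trains all parameters together, at low rank. Wu et al. (2019) learn one-layer ReLU generators by a special-purpose algorithm. No et al. (2021) study WGANs with infinitely wide generators.

Other optimization results for MMD treat different settings. Arbel et al. (2019) and Kang et al. (2026) prove global convergence under conditions on the trajectory. Logarajah et al. (2026) prove landscape theorems for weighted particles on the line.

Our proof also draws on low-rank matrix optimization. Zhang (2022) shows that a constant-factor increase in rank removes bad local minima when the cost is a well-conditioned convex function of $WW^T$. The MMD is not convex in $WW^T$, and it penalizes errors in row norms far more than errors in angles. A similar imbalance occurs for the squared stress, a particular quadratic cost whose landscape was recently settled (Criscitiello et al., 2026; Criscitiello, 2026; Yan and Zhao, 2026). Lemma 7 combines the familiar use of weak singular directions with random tangent vectors, in the spirit of Mei et al. (2017) and McRae and Boumal (2024).

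## 2 Problem Setup

Let $z\sim\mathcal N(0,I_r)$ and $\theta=(W,b)\in\mathbb R^{d\times r}\times\mathbb R^d$. The distribution $P_\theta$ is the law of the vector with coordinates $\phi(w_i\cdot z+b_i)$, where $w_i$ is row $i$ of $W$. With the kernel $k(x,y)=e^{-|x-y|^2/2\sigma^2}$, the loss is
$$L(\theta)=\mathrm{MMD}^2(P_\theta,Q)=\mathbb E k(X,X')+\mathbb E k(Y,Y')-2\,\mathbb E k(X,Y),$$
where $X,X'\sim P_\theta$ and $Y,Y'\sim Q$ are independent. Fresh generated minibatches estimate this loss without bias.

The activation $\phi$ is either the ReLU, or a Lipschitz function whose derivative has bounded variation and a positive lower bound on each compact interval. The second class contains leaky ReLU, sigmoid, tanh and softplus. Fix $M\ge1$. We consider three models.

- **Model A (unknown weights).** Here $\phi(u)=\max(u,\alpha u)$ with $0\le\alpha<1$, and $b=0$. Every $W$ is admissible.
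- **Model B (normalized weights, unknown biases).** Any of the above activations is allowed. The admissible set is $|w_i|=1$, $|b_i|\le M$, and optimization is constrained to it.
- **Model C (unknown weights and biases).** Any of the above activations is allowed, and optimization is unconstrained. Our results concern the admissible points $1/M\le|w_i|\le M$, $|b_i|\le M$. Before the kernel is applied, each coordinate $y$ is replaced by the pair $(y,F(y))$, where $F(y)=\log(1+e^y)$.

For a smooth feasible curve with $\theta(0)=\theta$, write
$$L''=\limsup_{t\to0}\frac{L(\theta(t))+L(\theta(-t))-2L(\theta)}{t^2}.$$

**Definition 1.** A point $\theta$ is *second-order stationary* if $L''\ge0$ along every such curve.

Every local minimum is second-order stationary. At an interior point where $L$ is $C^2$, the definition says that the gradient vanishes and the Hessian is positive semidefinite. The remaining stationary points are then strict saddles in the sense of Lee et al. (2016).

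Two ReLU neurons with opposite weights and no bias are never active together, so the loss is flat in their correlation. For this activation we need a condition on the generator that we compete with.

**Definition 2.** Let $W^*\ne0$, put $\pi_i=|w_i^*|^2/\|W^*\|_F^2$, and let $\rho^*_{ij}$ be the cosine of the angle between $w_i^*$ and $w_j^*$. For $\eta>0$ and $0<\delta\le1/8$, the matrix $W^*$ is *$(\eta,\delta)$-spread* if

1. $\sum_{i\in J}(w_i^*\cdot y)^2\le\frac15|W^*y|^2$ for all $y$ and all $J$ with $\pi(J)\le\eta$;
2. the pairs with $\rho^*_{ij}>1-8\delta$ have $\pi\otimes\pi$-mass at most $\eta^2/2$.

Random $d\times r^*$ matrices with $r^*\ge2$ and $d\ge Cr^*$ are spread with absolute constants $\eta,\delta$ (Lemma 9). The condition permits opposite rows.

A *reference generator* is an admissible $\theta^*=(W^*,b^*)$ with some latent dimension $r^*\ge1$. When $\phi$ is the ReLU, and only then, we also require $W^*$ to be $(\eta,\delta)$-spread. Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\phi$, $M$ and, for the ReLU, on $\eta,\delta$.

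## 3 Theoretical Results

We first treat arbitrary data (Sec. 3.1), then finite samples and the number of descent steps (Sec. 3.2), and finally the cases where the landscape is not benign (Sec. 3.3).

### 3.1 One-Layer Generator with Arbitrary Data

The following theorem transfers the guarantee of the global minimizer, up to constant factors, to every local minimizer.

**Theorem 1.** *In Model A, B or C, let $Q$ be any distribution on $\mathbb R^d$, let $\theta^*$ be a reference generator, and let $\theta$ be admissible. Assume that*
$$r\ge Cr^*,\qquad \sigma\ge C\max(\|W\|_F,\|W^*\|_F).\tag{1}$$

*(i) If $\theta$ is second-order stationary, then*
$$\mathrm{MMD}(P_\theta,Q)+\frac{|b-b^*|}{\sigma}+\frac{\|WW^T-W^*W^{*T}\|_F}{\sigma^2}\le C\,\mathrm{MMD}(P_{\theta^*},Q).\tag{2}$$

*(ii) If $\mathrm{MMD}(P_\theta,Q)>C\,\mathrm{MMD}(P_{\theta^*},Q)$, then $L''\le-cL(\theta)$ along some smooth feasible curve.*

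*Proof.* Write $w_i=\sigma s_iv_i$ with $s_i\ge0$ and $|v_i|=1$, choosing $v_i$ arbitrarily if $w_i=0$. Let $V$ have rows $v_i$, and let $\rho=VV^T$. Define the starred quantities in the same way, and set
$$\Delta=\rho-\rho^*,\qquad \|N\|_s^2=\sum_{i,j}s_i^2s_j^2N_{ij}^2,\qquad \varepsilon=\max(|s|,|s^*|),\qquad \vartheta=(r^*/r)^{1/4}.$$
The constants below do not depend on $\varepsilon,\vartheta\le1$, and (1) lets us make both as small as needed.

Divide all kernel inputs by $\sigma$. Neuron $i$ then contributes a scalar or a pair $\psi_i(u_i)$, where $u\sim\mathcal N(0,\rho)$ and $\psi_i$ depends only on $\beta_i=(|w_i|,b_i)$. Let $m$ and $m^*$ be the mean inputs under $\theta$ and $\theta^*$, and put
$$\mu=|m-m^*|,\qquad D^2=\mu^2+\|\Delta\|_s^2.$$
Lemma 5(b) gives $|s-s^*|+|b-b^*|/\sigma\le C\mu\le C\varepsilon$. Hence the last two terms on the left of (2) are at most $CD$.

Translate all distributions by $-m$, which leaves the MMD unchanged. The input $x_i=\psi_i(u_i)-m_i$ satisfies
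$$|x_i|\le Cs_i(1+|u_i|),\qquad \mathbb E|x|^2\le C\varepsilon^2.\tag{3}$$
Let $\omega$ be a standard Gaussian vector, and use the inner product $\langle f,g\rangle=\mathrm{Re}\,\mathbb E f(\omega)\overline{g(\omega)}$. The MMD is the distance between characteristic functions in this space. Let $\Phi(\beta,\rho)=\mathbb Ee^{\mathrm i\omega\cdot x}$ be the characteristic function of the generator, and let $\widehat Q$ be that of the data. Then $L=\|f\|^2$, where
$$f=G+q,\qquad G=\Phi(\beta,\rho)-\Phi(\beta^*,\rho^*),\qquad q=\Phi(\beta^*,\rho^*)-\widehat Q.$$
Below, $O(\cdot)$ refers to this norm.

*Step 1: the residual.* For a symmetric matrix $N$ with zero diagonal, let $N(u)$ be the matrix with blocks $N_{ij}\psi_i'(u_i)\psi_j'(u_j)^T$. Define
$$T_\rho[N]=-\tfrac12\,\mathbb E_{u\sim\mathcal N(0,\rho)}\big[e^{\mathrm i\omega\cdot x}\,\omega^TN(u)\,\omega\big].$$
Let $T^0_\rho[N]$ be the same expression without the exponential. By Lemma 6(a), $T_\rho$ is the derivative of $\Phi$ in $\rho$. For changes in $\beta$ we use
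$$\|e^{\mathrm i\omega\cdot(x+y)}-e^{\mathrm i\omega\cdot x}-\mathrm i\omega\cdot y\|\le\sqrt3\,|y|\,(|x|+|y|),\tag{4}$$
which follows from the pointwise bound $|\omega\cdot y|(|\omega\cdot x|+|\omega\cdot y|)$.

Insert $\Phi(\beta,\rho^*)$ between the two terms of $G$. Lemma 6(a,b), Lemma 5(b), (3) and (4) give
$$G=\mathrm i\omega\cdot(m-m^*)+\int_0^1T^0_{\rho^*+\tau\Delta}[\Delta]\,d\tau+O(\varepsilon D).\tag{5}$$

*Step 2: a direction of improvement.* Let $H=\mathrm i\omega\cdot(m-m^*)+T_\rho^0[\Delta]$. Both $\|G\|$ and $\|H\|$ are at most $CD$.

Put $K_{ij}(t)=\mathbb E[\psi_i'(U)\psi_j'(U')^T]$, where $U,U'$ are standard normal with correlation $t$. Linear and quadratic forms in $\omega$ are orthogonal. Also, $\langle\omega^TA\omega,\omega^TB\omega\rangle=2\langle A,B\rangle_F$ for symmetric traceless $A,B$. Therefore (5) gives
$$\langle G,H\rangle\ge\mu^2+\frac12\sum_{i,j}\Delta_{ij}^2\int_0^1\big\langle K_{ij}(\rho_{ij}),K_{ij}(\rho^*_{ij}+\tau\Delta_{ij})\big\rangle_F\,d\tau-C\varepsilon D^2.\tag{6}$$
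Every term of the sum is nonnegative. If $\phi$ is not the ReLU, Lemma 5(d) bounds the sum below by $c\|\Delta\|_s^2$.

For the ReLU, let $\Delta^+$ retain only the entries with $\rho_{ij}\ge-1+\delta$. For these entries and $\tau\ge1/2$, we have $\rho^*_{ij}+\tau\Delta_{ij}\ge-1+\delta/2$. So the sum is at least $c\|\Delta^+\|_s^2$. Lemma 8 gives $\|\Delta\|_{s^*}\le C\|\Delta^+\|_{s^*}$. Replacing $s^*$ by $s$ changes either norm by at most $2\|ss^T-s^*s^{*T}\|_F\le C\mu$. Thus $\|\Delta\|_s\le C(\|\Delta^+\|_s+\mu)$.

In both cases, for small $\varepsilon$,
$$\langle G,H\rangle\ge cD^2,\qquad cD\le\mathrm{MMD}(P_\theta,P_{\theta^*})\le CD.\tag{7}$$
So far we have not used the condition on $r$.

*Step 3: following this direction at low rank.* The segment from $\rho$ to $\rho^*$ may have rank greater than $r$. Lemma 7 provides a substitute. It is a random curve $V(t)$ of $d\times r$ matrices with unit rows, each with initial speed at most $3$. Its Gram matrix $\rho(t)=\rho+t\rho_1+t^2\rho_2+O(t^3)$ satisfies
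$$\mathbb E\|\rho_1\|_s^2\le C\vartheta^2D^2,\qquad\|\mathbb E\rho_2+\Delta\|_s\le C\vartheta D.\tag{8}$$

The matrix $(1-\tau)\rho+\tau\rho(t)$ is the Gram matrix of the vectors $(\sqrt{1-\tau}\,v_i,\sqrt\tau\,v_i(t))$. These lie within $3|t|+O(t^2)$ of the vectors $(\sqrt{1-\tau}\,v_i,\sqrt\tau\,v_i)$, whose Gram matrix is $\rho$. Lemma 6(a,c) therefore gives
$$\Phi(\beta,\rho(t))-\Phi(\beta,\rho)=t\,T_\rho[\rho_1]+t^2T_\rho[\rho_2]+O(t^2\|\rho_1\|_s)+o(t^2).$$
At the same time, let $\beta(t)=\beta+t^2\dot\beta$, with $\dot\beta$ from Lemma 5(c). By (3) and (4),
$$\Phi(\beta(t),\rho(t))-\Phi(\beta,\rho(t))=-t^2\,\mathrm i\omega\cdot(m-m^*)+O(t^2\varepsilon\mu)+o(t^2).$$
The constants in these two $O$ terms are independent of the dimensions. Expanding the squared norm, we find that along the combined curve
$$\tfrac12L''\le2\big\langle f,\,T_\rho[\rho_2]-\mathrm i\omega\cdot(m-m^*)\big\rangle+C\|f\|\big(\|\rho_1\|_s+\varepsilon\mu\big)+C\|\rho_1\|_s^2.$$

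*Step 4: conclusion.* By (8) and Lemma 6(b), the expectation of the right side is at most
$$-2\langle f,H\rangle+C(\varepsilon+\vartheta)D\|f\|+C\vartheta^2D^2.$$
We have $\langle f,H\rangle\ge cD^2-CD\|q\|$ and $\|f\|\le CD+\|q\|$. Hence, for small $\varepsilon$ and $\vartheta$, some realization of the curve satisfies
$$L''\le-cD^2+CD\|q\|.\tag{9}$$
At a second-order stationary point this forces $D\le C\|q\|$, which proves (i). If $\|f\|>C_1\|q\|$ with $C_1\ge2$, then $\|q\|\le CD/(C_1-1)$ and $\|f\|\le CD$. For large $C_1$, (9) proves (ii). ∎

When $Q=P_{\theta^*}$, every second-order stationary point covered by the theorem generates exactly the true distribution. The data dimension may be arbitrarily larger than $r$. In Model A, the root mean square distance between two generated samples is of order $\|W\|_F$, so the required bandwidth is a constant multiple of the natural scale of the data.

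### 3.2 Finite Samples and Descent Methods

Because $Q$ is arbitrary, the empirical landscape can be handled without proving concentration of gradients or Hessians.

**Corollary 2.** *Draw $n$ independent points from $Q$, replace a fraction $\gamma$ of them arbitrarily, and let $Q_n$ be the resulting empirical distribution. With probability at least $1-e^{-t}$, the following holds for all $\theta,\theta^*$ as in Theorem 1. If $\theta$ is second-order stationary for $\mathrm{MMD}^2(P_\theta,Q_n)$, then the left side of (2) is at most*
$$C\Big(\mathrm{MMD}(P_{\theta^*},Q)+\frac{1+\sqrt t}{\sqrt n}+\gamma\Big).$$

*Proof.* Before the replacement, $\mathbb E\,\mathrm{MMD}^2(Q_n,Q)\le1/n$. Moving one point changes the MMD by at most $\sqrt2/n$. By McDiarmid's inequality, with the stated probability the corrupted sample satisfies $\mathrm{MMD}(Q_n,Q)\le(1+\sqrt t)/\sqrt n+\sqrt2\,\gamma$. Apply Theorem 1 to $Q_n$ and use the triangle inequality. ∎

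For clean well-specified data in Model B with $\sigma=C\sqrt d$, every local minimum thus recovers $W^*W^{*T}$ to Frobenius error $\zeta$ from $O(d^2/\zeta^2)$ samples. The bound of Lei et al. (2020) for unit rows is $\tilde O(d^5/\zeta^2)$, with $r=d$.

In Model A, the norm condition on $W$ holds automatically on a sublevel set, and gradient and curvature cannot both be very small at a bad point. To remove the kink at $w_i=0$, we write $w_i=\sigma g_i^2v_i$ and regard $L$ as a function of $(g,V)\in\mathbb R^d\times(S^{r-1})^d$.

**Theorem 3.** *In Model A, let $Q$ be arbitrary and let $\theta^*$ be a reference generator with $r\ge Cr^*$ and $\sigma\ge C\|W^*\|_F$. There is $\Lambda\le C(dr)^C$ such that, for $0<\zeta<1$, every point with*
$$C\,\mathrm{MMD}(P_{\theta^*},Q)+\zeta\le\mathrm{MMD}(P_\theta,Q)\le c\tag{10}$$
*satisfies $|\nabla L|\ge\zeta^4/\Lambda$ or $\lambda_{\min}(\nabla^2L)\le-\zeta^2/\Lambda$. From any starting point with $\mathrm{MMD}(P_\theta,Q)\le c$, at most $\mathrm{poly}(d,r,1/\zeta)$ gradient and negative-curvature steps reach*
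$$\mathrm{MMD}(P_\theta,Q)\le C\,\mathrm{MMD}(P_{\theta^*},Q)+\zeta.$$

*Proof.* Take $\sigma=1$. For $X\sim P_\theta$ we have $\frac12\|W\|_F^2\le\mathbb E|X|^2\le\|W\|_F^2$ and $\mathbb E|X|^4\le3\|W\|_F^4$. By the Paley–Zygmund inequality, $|X|^2\ge\|W\|_F^2/4$ with probability at least $1/48$. The expectations of $k(0,\cdot)$ under two distributions differ by at most their MMD. Therefore
$$\tfrac1{48}\big(1-e^{-\|W\|_F^2/8}\big)\le\mathrm{MMD}(P_\theta,P_{\theta^*})+\tfrac12\|W^*\|_F^2.$$
Under (10), the right side is at most $2c+1/(2C^2)$. So (1) holds for suitable constants, and Theorem 1(ii) applies. Appendix A.1 turns its curve into the stated bounds. ∎

For example, $W=0$ is a valid starting point whenever $\sigma\ge C\,\mathbb E_Q|Y|$, because $\mathrm{MMD}(\delta_0,Q)\le\mathbb E_Q|Y|/\sigma$.

### 3.3 Generators with Bad Local Minima

The rank-one Gaussian result of Alon et al. holds at the exact rank and at every bandwidth. Both features are lost for nonlinear generators, even with well-specified data.

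**Theorem 4.** *Let $Q=P_{\theta^*}$.*

*(i) In Model A with $0<\alpha<1$, for every $r^*\ge1$ there is a $W^*$ such that, for $r=r^*$ and all large $\sigma$, the loss has a non-global local minimum with $\|W\|_F\le\|W^*\|_F+1$.*

*(ii) In Model B with $\phi=\tanh$, $d=1$ and $b^*=M=12$, the loss has a non-global local minimum for every $r$ and all small $\sigma$.*

*Proof.* For (i), let $W^*$ have the $r+1$ rows $e_1,\dots,e_{r-1},\tau e_r,\tau e_r$, where the $e_j$ are coordinate vectors and $\tau>0$ is a small constant. Obtain $W_0$ by negating the last row. Take $\sigma\ge1$ so large that (7) holds on the ball $\|W\|_F\le\|W^*\|_F+1$. Let $\mathcal S$ be the part of this ball where $L\le L(W_0)$.

At $W_0$ we have $D=2\sqrt2\,\tau^2/\sigma^2$. By (7), every $W\in\mathcal S$ satisfies
$$\|WW^T-W^*W^{*T}\|_F\le C\tau^2,\qquad\sum_i(|w_i|-|w_i^*|)^2\le C\tau^4.$$
Thus $\mathcal S$ lies in the interior of the ball. Take the first $r-1$ rows of $W\in\mathcal S$ together with either of the last two. After normalization, their Gram matrix is $I+O(\tau)$, so both $r\times r$ determinants are nonzero.

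The product of these determinants is a minor of $WW^T$. It equals $-\tau^2$ at $W_0$, and it equals $\tau^2$ at every point of $\mathcal S$ with $L=0$. The part of $\mathcal S$ where it is negative is compact and relatively open in $\mathcal S$. A minimizer of $L$ on this part is a local minimum with $L>0$.

Part (ii) is a computation, given in Appendix A.2. ∎

## 4 Conclusions

For one-layer neural generators, a wide kernel and a constant-factor increase in latent dimension give every local minimum of the MMD the same kind of guarantee as the global minimum. This holds for singular models, misspecified data, finite samples and corrupted samples.

Our constants are not optimized, and the proof works at bandwidths where the first two moments dominate the loss. In Model C we do not show that training stays in the admissible box. We also do not know whether the spread condition is needed for local minima of ReLU generators.

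Generators with a trainable hidden layer remain open. Efficiently learning them in total variation faces statistical query lower bounds (Chen et al., 2022), so further structural assumptions may be needed there.

## References

- I. Alon, A. Globerson, A. Wiesel (2021). On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452.
- M. Arbel, A. Korba, A. Salim, A. Gretton (2019). Maximum mean discrepancy gradient flow. NeurIPS.
- F.-X. Briol, A. Barp, A. Duncan, M. Girolami (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
- S. Chen, J. Li, Y. Li (2022). Learning (very) simple generative models is hard. NeurIPS.
- B.-E. Chérief-Abdellatif, P. Alquier (2022). Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. Bernoulli.
- C. Criscitiello (2026). Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799.
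- C. Criscitiello, A. McRae, Q. Rebjock, N. Boumal (2026). Sensor network localization has a benign landscape after low-dimensional relaxation. Mathematical Programming.
- G. K. Dziugaite, D. Roy, Z. Ghahramani (2015). Training generative neural networks via maximum mean discrepancy optimization. UAI.
- R. Ge, C. Jin, Y. Zheng (2017). No spurious local minima in nonconvex low rank problems: a unified geometric analysis. ICML.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola (2012). A kernel two-sample test. JMLR.
- S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, Z. Chen (2026). A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht (2016). Gradient descent only converges to minimizers. COLT.
- Q. Lei, J. Lee, A. Dimakis, C. Daskalakis (2020). SGD learns one-layer networks in WGANs. ICML.
- Y. Li, K. Swersky, R. Zemel (2015). Generative moment matching networks. ICML.
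- T. J. Logarajah, J. Knoblauch, L. Sharrock (2026). On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.
- A. McRae, N. Boumal (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. SIAM J. Optimization.
- S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT.
- A. No, T. Yoon, S. Kwon, E. Ryu (2021). WGAN with an infinitely wide generator has no spurious stationary points. ICML.
- R. Price (1958). A useful theorem for nonlinear devices having Gaussian inputs. IRE Trans. Information Theory.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
- S. Wu, A. Dimakis, S. Sanghavi (2019). Learning distributions generated by one-layer ReLU networks. NeurIPS.
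- L. Yan, H. Zhao (2026). One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531.
- R. Y. Zhang (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

## A PROOFS OF MAIN RESULTS

### A.1 End of Proof of Theorem 3

Here $\Lambda$ denotes quantities bounded by $C(dr)^C$. Fix a small $\tau>0$, and obtain $\tilde\theta$ by setting to zero every $g_i$ with $|g_i|\le\tau$. This moves $s=(g_i^2)_i$, and hence the MMD, by at most $\sqrt d\,\tau^2$. By Lemma 10, the Hessian changes by at most $\Lambda\tau$. The partial derivatives in $V$ and in the remaining $g_i$ change by at most $\Lambda\tau^2$.

If $\sqrt d\,\tau^2\le\zeta/2$, Theorem 1(ii) gives a curve through $\tilde\theta$ with $L''\le-c\zeta^2$. Along it, $s_i(t)=s_i+t^2(s_i^*-s_i)$. Lift this curve by
$$g_i(t)=t\sqrt{s_i^*}\quad\text{if }\tilde g_i=0,\qquad g_i(t)=\mathrm{sign}(g_i)\sqrt{s_i(t)}\quad\text{otherwise}.$$
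By Lemma 7, the lifted curve has squared initial speed at most $10d$ and initial acceleration at most $C\sqrt d/\tau$. Its acceleration vanishes in the zeroed coordinates. In terms of the derivatives at the original point $\theta$, it follows that
$$-c\zeta^2\ge10d\,\min\big(\lambda_{\min}(\nabla^2L),0\big)-\frac{C\sqrt d}{\tau}|\nabla L|-\Lambda\tau.$$
Choosing $\tau=c\zeta^2/(2\Lambda)$ proves the dichotomy, after enlarging $\Lambda$.

The gradient and Hessian are $\Lambda$-Lipschitz within distance one of these points. A geodesic gradient step of size $1/\Lambda$ decreases $L$ by at least $|\nabla L|^2/(2\Lambda)$. If $\lambda_{\min}<0$, a step of length $|\lambda_{\min}|/\Lambda$ along a lowest eigenvector, with the better sign, decreases $L$ by at least $|\lambda_{\min}|^3/(3\Lambda^2)$. While (10) holds, one of these steps decreases $L$ by at least $\zeta^8/(C(dr)^C)$. The iterates stay in the sublevel set, and $L\ge0$ bounds their number. ∎

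### A.2 End of Proof of Theorem 4

Let $p_b$ be the density of $\tanh(Z+b)$, with $Z$ standard normal. Substituting $x=\tanh u$ gives
$$\int p_bp_{b'}=\frac{e^{-(b-b')^2/4}}{4\sqrt\pi}\big(1+e\cosh(b+b')\big).$$
As $\sigma\to0$, the ratio $L(b)/(\sqrt{2\pi}\sigma)$ tends to $\int(p_b-p_{12})^2$. Up to a positive factor and an additive constant, this limit is
$$e\cosh2b-2e^{-(b-12)^2/4}\big(1+e\cosh(b+12)\big).$$
For $|b|\le1$, the second term is smaller than $10^{-6}$ in absolute value. So $L(0)<\min(L(-1),L(1))$ for small $\sigma$, and $L$ has a local minimum in $(-1,1)$. The loss does not depend on the unit vector $w_1$, and it vanishes only at $b=12$. ∎

## B LEMMAS

For one neuron with parameters $\beta=(s,b)$, put $\psi_\beta(u)=\phi(su+b)$. In Model C, let $\psi_\beta(u)$ be the pair $(\phi(su+b),F(\phi(su+b)))$. Let $m(\beta)=\mathbb E\psi_\beta(Z)$, and let $L^2$ refer to the standard normal law. In the proof of Theorem 1, the quantities $\psi$, $m$ and $s$ of the next lemma are all divided by $\sigma$.

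**Lemma 5.** *For admissible $\beta,\beta^*$, the following hold.*

*(a) Each coordinate of $\psi_\beta'$ takes values in $[0,Cs]$ and has total variation at most $Cs$.*

*(b) $|\beta-\beta^*|+\|\psi_\beta-\psi_{\beta^*}\|_{L^2}\le C|m(\beta)-m(\beta^*)|\le C(s+s^*)$.*

*(c) There is a feasible direction $\dot\beta$ such that $\psi_{\beta+\tau\dot\beta}=\psi_\beta+\tau\dot\psi+o(\tau)$ in $L^2$ as $\tau\downarrow0$, where $\mathbb E\dot\psi=m(\beta^*)-m(\beta)$ and $\|\dot\psi\|_{L^2}\le C|m(\beta)-m(\beta^*)|$.*

*(d) If $U,U'$ are standard normal with correlation $t$, the top left entry of $\mathbb E[\psi'_\beta(U)\psi'_{\beta^*}(U')^T]$ is at least $c\,ss^*$. For the ReLU we require $t\ge-1+\delta/2$.*

*Proof.* Part (a) follows from the assumptions on $\phi$, since $F'\circ\phi$ is bounded, positive and monotone.

For (d), leaky ReLU has $\phi'\ge\alpha$. For the other activations apart from ReLU, restrict to the event $|U|,|U'|\le2$, which has probability at least $0.9$. For the ReLU, use the event $U,U'>M^2$. Its probability is continuous and positive on $t\in[-1+\delta/2,1]$.

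We turn to (b) and (c). In Model A, $\psi_\beta=s\phi$ and $m=s(1-\alpha)/\sqrt{2\pi}$, so we take $\dot s=s^*-s$.

In Models B and C, the map $\beta\mapsto\psi_\beta\in L^2$ is Lipschitz, and it is $C^1$ for $s>0$ by dominated convergence. The last inequality in (b) holds by compactness, since $s\ge1/M$. It now suffices to show that $m$ is injective with an invertible Jacobian. Its inverse is then Lipschitz on compact sets, and we take $\dot\beta=m'(\beta)^{-1}(m(\beta^*)-m(\beta))$.

In Model B, $m'(b)=\mathbb E\phi'(Z+b)>0$. The direction $\dot b$ points toward $b^*$, so it is feasible.

In Model C, the Jacobian determinant is a nonzero multiple of the covariance of $Z$ and $F'(\phi(sZ+b))$ under the normal law reweighted by $\phi'(sZ+b)$. The second variable is strictly increasing in $Z$ on the support of this law, so the covariance is positive.

For injectivity, let $\beta\ne\beta^*$. The outputs $y=\phi(sZ+b)$ and $y^*=\phi(s^*Z+b^*)$ differ with positive probability. If $s=s^*$, they are ordered, so their means differ. Otherwise assume $s>s^*$, and let $y_0$ be the common output where the two affine functions cross. Then $y^*$ always lies between $y_0$ and $y$. The strictly convex function $\tilde F(y)=F(y)-F'(y_0)y$ is minimized at $y_0$, so $\mathbb E\tilde F(y)>\mathbb E\tilde F(y^*)$. Hence $m(\beta)\ne m(\beta^*)$. ∎

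**Lemma 6.** *Use the notation of Theorem 1, with $\varepsilon\le1$. Let $\rho,\rho'$ be any correlation matrices, and let $N$ be symmetric with zero diagonal.*

*(a) $\Phi(\beta,\rho')-\Phi(\beta,\rho)=\int_0^1T_{\rho+\tau(\rho'-\rho)}[\rho'-\rho]\,d\tau$.*

*(b) $\|T_\rho[N]\|+\|T^0_\rho[N]\|\le C\|N\|_s$ and $\|T_\rho[N]-T^0_\rho[N]\|\le C\varepsilon\|N\|_s$.*

*(c) Suppose $\rho,\rho'$ are the Gram matrices of unit vectors with $|v_i-v_i'|\le h\le1$ for all $i$. Then $\|T_\rho[N]-T_{\rho'}[N]\|\le Ch\|N\|_s$.*

*Proof.* For smooth $\psi_i$, part (a) is the Gaussian interpolation formula (Price, 1958):
$$\frac{d}{d\tau}\,\mathbb E_{\mathcal N(0,\rho+\tau N)}\,g=\frac12\sum_{i,j}N_{ij}\,\mathbb E_{\mathcal N(0,\rho+\tau N)}\,\partial_i\partial_jg.$$
It holds for $g$ with bounded continuous derivatives up to order two, including for singular covariances. Since $N_{ii}=0$, only first derivatives of the $\psi_i$ appear. The Lipschitz case follows by mollification and dominated convergence, because each $u_i$ is standard normal.

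For a symmetric traceless $A$, Cauchy–Schwarz and the equivalence of moments of Gaussian polynomials give
$$\|\omega^TA\omega\|=\sqrt2\,\|A\|_F,\qquad\|(e^{\mathrm i\omega\cdot x}-e^{\mathrm i\omega\cdot x'})\,\omega^TA\omega\|\le C|x-x'|\,\|A\|_F.\tag{11}$$
Since $\|N(u)\|_F\le C\|N\|_s$, part (b) follows from (11) and (3).

For (c), we first claim that for unit vectors $v,v',e$ with $|v-v'|\le h$, and any $a\in\mathbb R$,
$$\mathbb E\Big[\big|\mathbf 1_{v\cdot z>a}-\mathbf 1_{v'\cdot z>a}\big|\,(1+|e\cdot z|)^4\Big]\le Ch.\tag{12}$$
Let $z_1,z_2$ be the coordinates of $z$ along the orthogonal vectors $v+v'$ and $v-v'$. Choose a third coordinate so that $|e\cdot z|\le|z_1|+|z_2|+|z_3|$. Given $z_2$, the indicators differ only if $z_1$ lies in an interval of length $2h|z_2|$. The normal density times $(1+|z_1|)^4$ is bounded, which proves (12).

Now let $u=Vz$ and $u'=V'z$, with corresponding inputs $x,x'$. Since $\mathbb E|x-x'|\le Ch$, (11) shows that changing the exponential contributes at most $Ch\|N\|_s$. It remains to bound
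$$\Xi=\sum_{p\ne q}\omega_p\omega_q\,\mathbb E[e^{\mathrm i\omega\cdot x}Y_{pq}],\qquad Y=N(u)-N(u').$$
Here $p,q$ index scalar coordinates, and $s_p,N_{pq}$ refer to the corresponding neurons. Put $n_{pq}=s_ps_q|N_{pq}|$.

By Lemma 5(a), $\psi_p'$ is a constant plus an integral of step functions against a signed measure of total variation at most $Cs_p$. So (3), (12) and the AM–GM inequality give
$$\mathbb E\Big[|Y_{pq}|\prod_l|x_l|\Big]\le Ch\,n_{pq}\prod_ls_l\tag{13}$$
for any list of at most four indices $l$.

Let $(\tilde x,\tilde Y)$ be an independent copy of $(x,Y)$, and let $\kappa(y)=e^{-|y|^2/2}$. Then
$$\|\Xi\|^2=\sum_{p\ne q}\sum_{p'\ne q'}\mathbb E\big[Y_{pq}\tilde Y_{p'q'}\,\partial_p\partial_q\partial_{p'}\partial_{q'}\kappa(x-\tilde x)\big].$$
The fourth derivative at $y$ is bounded by a sum over partial pairings of equal indices. Each pairing contributes the product of $|y_l|$ over the unpaired indices. As $p\ne q$ and $p'\ne q'$, each pair joins a primed index to an unprimed one. Grouping the terms with two, one and no pairs, (13) gives
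$$\|\Xi\|^2\le Ch^2\Big[\sum_{p,q}n_{pq}^2+\sum_p\Big(\sum_qn_{pq}s_q\Big)^2+\Big(\sum_{p,q}n_{pq}s_ps_q\Big)^2\Big].$$
By Cauchy–Schwarz and $|s|\le1$, this is at most $Ch^2\|N\|_s^2$. ∎

**Lemma 7.** *Let $V\in\mathbb R^{d\times r}$ and $V^*\in\mathbb R^{d\times r^*}$ have unit rows, with $r\ge4r^*$. Let $s_i\ge0$, $\rho=VV^T$ and $\Delta=\rho-V^*V^{*T}$. There is a random smooth curve $V(t)$ with unit rows and $V(0)=V$, such that $|\dot v_i(0)|\le3$ and $|\ddot v_i(0)|\le C$. Its Gram matrix $\rho+t\rho_1+t^2\rho_2+O(t^3)$ satisfies*
$$\mathbb E\|\rho_1\|_s^2\le12\sqrt{r^*/r}\,\|\Delta\|_s^2,\qquad\|\mathbb E\rho_2+\Delta\|_s\le\frac Cr\|\Delta\|_s.$$

*Proof.* Let $S=\mathrm{diag}(s)$ and $A=SV$. Let $A^*$ be $SV^*$ padded with zeros to $r$ columns.

We first align the two factors, as in Ge et al. (2017). Choose an orthogonal $O$ such that $A^{*T}AO$ is symmetric and positive semidefinite. Put $X=A^*-AO$ and $Y=A^*+AO$. Then $X^TY$ is symmetric and $Y^TY\succeq X^TX$, so
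$$4\|\Delta\|_s^2=\|XY^T+YX^T\|_F^2=2\,\mathrm{tr}(X^TXY^TY)+2\|X^TY\|_F^2\ge2\|XX^T\|_F^2.$$
Let $R$ consist of the first $r^*$ columns of $O$, and put $E=V^*-VR$. Its rows satisfy $|e_i|\le2$. Since $SE$ consists of $r^*$ columns of $X$,
$$\|EE^T\|_s\le\sqrt2\,\|\Delta\|_s,\qquad\sum_is_i^2|e_i|^2\le\sqrt{2r^*}\,\|\Delta\|_s.\tag{14}$$

Next we find latent directions that $V$ barely uses. Let $\ell=\lfloor r/2\rfloor$. Let $U$ be spanned by eigenvectors of $A^TA$ for its $\ell$ smallest eigenvalues, and let $\lambda$ be the largest of these. By the Eckart–Young theorem, the squares of the eigenvalues beyond the top $r^*$ sum to at most $\|\Delta\|_s^2$. At least $r/4$ of those eigenvalues are at least $\lambda$. Hence
$$\lambda\le2\|\Delta\|_s/\sqrt r.\tag{15}$$

Let $y_i\in U$ be a unit vector parallel to the projection of $v_i$ onto $U$, chosen arbitrarily if that projection is zero. Let $P_i$ be the orthogonal projection of $U$ onto $U\cap y_i^\perp$. For a uniformly random isometry $\Gamma:\mathbb R^{r^*}\to U$, define $d\times r$ matrices $\xi$ and $\nu$ by
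$$\xi_i=\sqrt{\tfrac{\ell}{\ell-1}}\,P_i\Gamma e_i,\qquad\nu=\tfrac12V(RR^T-I)+ER^T.$$
Then $\xi_i\perp v_i$ and $|\xi_i|,|\nu_i|\le3$. Direct expansion and $\mathrm{tr}(P_iP_j)=\ell-2+(y_i\cdot y_j)^2$ give
$$\nu V^T+V\nu^T+EE^T=-\Delta,\qquad\mathbb E\,\xi_i\cdot\xi_j=e_i\cdot e_j\Big(1-\frac{1-(y_i\cdot y_j)^2}{\ell-1}\Big).\tag{16}$$

Let $v_i(t)$ be the normalization of $v_i+t\xi_i+t^2\nu_i$. With $B=\xi\xi^T+\nu V^T+V\nu^T$, we have
$$\rho_1=\xi V^T+V\xi^T,\qquad(\rho_2)_{ij}=B_{ij}-\tfrac12(B_{ii}+B_{jj})\rho_{ij}.$$
By (16), $\mathbb EB_{ii}=0$ and $\|\mathbb E\rho_2+\Delta\|_s\le\|EE^T\|_s/(\ell-1)$. Since $\xi_i\in U$ and $\mathbb E|\xi_i|^2=|e_i|^2$,
$$\mathbb E\|\rho_1\|_s^2\le4\sum_is_i^2\,\mathbb E|A\xi_i|^2\le4\lambda\sum_is_i^2|e_i|^2.$$
Both claims now follow from (14) and (15). ∎

**Lemma 8.** *Let $W^*$ be $(\eta,\delta)$-spread, with row norms $s_i^*$. Let $\rho$ be the Gram matrix of any unit vectors $v_i$, and let $\Delta=\rho-\rho^*$. For a matrix $N$, let $N^+$ retain the entries with $\rho_{ij}\ge-1+\delta$. Then*
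$$\|\Delta^+\|_{s^*}^2\ge\min\big(\tfrac1{15},\,2\delta^2\eta^2\big)\,\|\Delta\|_{s^*}^2.$$

*Proof.* Write $N^-=N-N^+$ and $J_j=\{i:\rho_{ij}<-1+\delta\}$.

Suppose first that $\pi(J_j)>\eta$ for some $j$. The vectors indexed by $J_j$ lie within $\sqrt{2\delta}$ of $-v_j$, so their pairwise inner products exceed $1-4\delta$. By condition 2 of Definition 2, a set of these pairs with mass at least $\eta^2/2$ has $\Delta_{il}\ge4\delta$. Hence $\|\Delta^+\|_{s^*}^2\ge8\delta^2\eta^2|s^*|^4$. This suffices, since $\|\Delta\|_{s^*}^2\le4|s^*|^4$.

Suppose now that $\pi(J_j)\le\eta$ for all $j$. Put $N_{ij}=s_i^*s_j^*\Delta_{ij}$, and let $P$ project onto the column space of $W^*$. Then $N$ is the orthogonal sum of
$$N_1=PN,\qquad N_2=P^\perp NP,\qquad N_3=P^\perp NP^\perp.$$
The columns of $N_1$ and the rows of $N_2$ lie in the range of $P$. Condition 1 therefore gives $\|N_l^-\|_F^2\le\frac15\|N_l\|_F^2$ for $l=1,2$.

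The matrix $N_3$ is positive semidefinite, because $P^\perp W^*=0$. By the Schur product theorem,
$$0\le\sum_{i,j}\rho_{ij}(N_3)_{ij}^2\le\|N_3^+\|_F^2-(1-\delta)\|N_3^-\|_F^2.$$
Thus $\|N_3^-\|_F^2\le\|N_3\|_F^2/(2-\delta)\le\frac8{15}\|N_3\|_F^2$. The triangle and Cauchy–Schwarz inequalities now give
$$\|N^-\|_F^2\le\Big(\tfrac15+\tfrac15+\tfrac8{15}\Big)\|N\|_F^2=\tfrac{14}{15}\|N\|_F^2.\qquad∎$$

**Lemma 9.** *There are absolute constants $\eta,\delta,C$ with the following property. Let $r^*\ge2$ and $d\ge Cr^*$. If the rows of $W^*$ are i.i.d. standard Gaussian, or i.i.d. uniform on a sphere, then $W^*$ is $(\eta,\delta)$-spread with probability at least $1-C/d$.*

*Proof.* Scale the rows to be isotropic. We use Vershynin (2012, Theorem 5.39). A matrix with $n$ such rows has all its singular values within $C\sqrt{r^*}+t$ of $\sqrt n$, with probability at least $1-2e^{-ct^2}$.

Take $t=\sqrt d/10$ and a union bound over subsets of rows. For a small absolute $\kappa>0$, with probability at least $1-Ce^{-cd}$, the smallest singular value of $W^*$ is at least $0.8\sqrt d$ and every submatrix with at most $\kappa d$ rows has norm at most $0.3\sqrt d$. So the inequality in condition 1 holds whenever $|J|\le\kappa d$.

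A Chernoff bound gives $\mathbb P(|w_i^*|^2\le\tau r^*)\le e\tau$ for $0<\tau<1/e$. Put $\tau=\kappa/(4e)$. With probability at least $1-C/d$, at most $\kappa d/2$ rows are this short, and $dr^*/2\le\|W^*\|_F^2\le2dr^*$. For $\eta=\kappa\tau/4$, the bound $\pi(J)\le\eta$ then implies $|J|\le\kappa d$. This proves condition 1.

For $i\ne j$, projecting $w_j^*$ onto a plane that contains $w_i^*$ shows that $\mathbb P(\rho^*_{ij}>1-8\delta)\le\arccos(1-8\delta)/\pi\le C\sqrt\delta$. Norms and directions are independent. Therefore
$$(dr^*)^{-2}\sum_{i,j}|w_i^*|^2|w_j^*|^2\,\mathbf 1\{\rho^*_{ij}>1-8\delta\}$$
has mean at most $C\sqrt\delta+C/d$. Its variance is at most $C/d$, since terms with disjoint indices are independent. For small $\delta$, Chebyshev's inequality proves condition 2. ∎

**Lemma 10.** *In Model A with $\sigma=1$, write $x_i=s_i\phi(v_i\cdot z)$. On $|s_i|\le4$, $|v_i|=1$, the loss is a $C^2$ function of $(s,V)$. Its first two derivatives, and the Lipschitz constant of the second, are at most $C(dr)^C$.*

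*Proof.* It suffices to prove this for $\Phi=\mathbb Ee^{\mathrm i\omega\cdot x}$, as a map into the Hilbert space of Theorem 1. Its derivatives in $s_i$, and in $v_i$ along a tangent vector $\xi$, are
$$\mathbb E\big[\mathrm i\omega_i\,\phi(v_i\cdot z)\,e^{\mathrm i\omega\cdot x}\big],\qquad\mathbb E\big[\mathrm is_i\omega_i\,\phi'(v_i\cdot z)\,(\xi\cdot z)\,e^{\mathrm i\omega\cdot x}\big].$$
Near a base point $v_i^0$, substitute $z=Ry$, where $R$ is the plane rotation that takes $v_i^0$ to $v_i$. The discontinuous factor becomes $\phi'(v_i^0\cdot y)$, which does not depend on the parameters. Both integrands are now Lipschitz in the parameters. At each parameter value they are differentiable for almost every $y$, so we may differentiate again under the expectation.

Each second partial derivative is a sum of $O(d)$ terms. Each term contains at most one discontinuous factor that depends on the parameters, namely $\phi'(R^Tv_j\cdot y)$. The product of the other factors is bounded and Lipschitz, with constant $Cd^C(1+|y|)^3$. The proof of (12), with $(1+|y|)^3$ as the weight, gives the bound $Cr^{3/2}h$. Hence the expectation of each term is Lipschitz with constant $C(dr)^C$. ∎
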